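# Optimal Integration of Ratio Rules from Multiple Data Sources without Eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ratio rules are eigenvectors of a covariance matrix, so mining them from several sources requires integrating local eigenvectors into global ones. Yan, Liu et al. proposed to cluster the local rules and weight them by their ranks, and asked for an integration method with proofs. We study this problem as the number of attributes grows. A fixed number of independent sources share $k$ rules. Each source may mix the rules in its own unknown way and has its own unknown rotation-invariant noise. Assuming that the spread of the shared rules over the local ranks has a nondegenerate limit, we define a $k\times k$ matrix $Q$ by an explicit equation. Under a likelihood condition, which we verify for Gaussian noise and a class of smooth invariant ensembles, no estimator has asymptotic accuracy above $Q$, even with all raw data and all parameters. Suppose in addition that all $k$ rules are recoverable and enough sources contribute to them. Then a procedure that sees only the complete ordered local eigenbases comes arbitrarily close to $Q$ and estimates its own accuracy. Under these conditions nothing is lost by discarding the eigenvalues. In one example the procedure has accuracy $0.79$, while every weighted pooling of the raw data has accuracy at most $0.01$.

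**Keywords:** Multiple Source Data Mining, Ratio Rule, Rule Integration, Eigen System Analysis, Random Matrices.

## 1 Introduction

A retail chain or a group of hospitals often observes the same attributes at many sites. Each site can analyze its own records, but the patterns of most interest are those the sites share. Such a pattern may be strong at one site, secondary at another, and invisible at a third.

A ratio rule (Korn, Labrinidis et al. 1998) is a pattern such as

*coffee : milk : sugar = 4 : 2 : 1*,

obtained as an eigenvector of a covariance matrix. Yan, Liu et al. (2006) mine these rules at each source and then solve two sub-problems: 1) deciding which local rules belong together; 2) deciding how to weight them. They solve the first by clustering. Since eigenvalues are hard to maintain on a stream, they solve the second with a fixed function of a rule's rank. They describe this integration as intuitive and leave a justified method as future work.

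Later theory mostly concerns two methods. One averages the leading local eigenspaces (Fan, Wang et al. 2019). The other pools the data with one weight per source (Hong, Yang et al. 2023). Baharav, Nicol et al. (2025) compute the exact accuracy of both for noise with independent entries. They find that optimally weighted pooling is better when the rules are aligned across sources, while averaging can be better when they are not. Information limits and thresholds are known for related multi-view models with Gaussian noise and known parameters (Reeves 2020; Yang, Sen et al. 2026). Rotation-invariant noise has been studied for a single source (Barbier, Camilli et al. 2022, 2024). We know of no earlier result giving the optimal accuracy for several unaligned rules in several sources with unknown non-Gaussian noise.

In this paper we determine that accuracy, under the hypotheses H1–H4 below, and attain it from ranks alone. Both sub-problems are solved in one step, by giving each rank a *matrix* weight. The center learns the weights from the reported eigenvectors, even when every leading local rule is asymptotically orthogonal to the shared rules.

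Several ingredients come from earlier work. Our equation has the form of expectation consistent inference (Opper and Winther 2005), and our operator is an analogue of the Bethe Hessian (Saade, Krzakala et al. 2014). Its analysis uses a form of asymptotic conditional freeness (Cébron, Dahlqvist et al. 2022), which we prove by the conditioning technique of Bolthausen (2014). We also use an operator inequality in the style of Lehner (1999), the strong convergence theorem of Schultz (2005), and the identification argument of Anderson and Rubin (1956).

Section 2 outlines the system and Section 3 defines the problem. Section 4 bounds the accuracy of every method. Section 5 gives the procedure that attains the bound. Section 6 treats examples and Section 7 concludes. The theorems are proved in the appendix.

## 2 Overview of the Proposed Rule Integration System

The system has three stages.

1. Each source reports its local rules in order, without eigenvalues.
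2. The center groups the ranks into bins and tries a finite list of matrix weights for the bins. Each choice defines a linear operator, whose approximate null vectors are candidate sets of global rules.
3. Each candidate is split into one part per source. Parts from different sources turn out to be correlated only through the true rules. Their inner products therefore give a lower bound on the candidate's accuracy, and the center returns the candidate with the best bound.

## 3 Background Knowledge for Multiple Source Rule Integration

The numbers $h\ge2$ and $k$ are fixed and $d\to\infty$. Integrals without a stated measure are over $(0,1]$.

Table 1. Notations and definitions

| Symbol | Meaning |
|---|---|
| $d,\ h,\ k$ | Numbers of attributes, sources and global rules |
| $X_j$ | Data matrix of source $j$, with $d$ rows |
| $V\in R^{d\times k}$ | Global rules, with $V^TV=I$ |
| $\Pi$ | The projection $I-VV^T$ |
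| $\langle\cdot,\cdot\rangle,\ \lVert\cdot\rVert$ | Frobenius inner product and norm |
| $\preceq,\ \prec$ | Semidefinite and definite order |
| $B$ | Number of bins $((i-1)/B,\,i/B]$, a power of two |
| w.h.p. | With probability tending to one |
| $\approx$ | The difference tends to zero in probability |

### 3.1 Local and Global Rules

From $X_j$, source $j$ computes an ordered orthonormal basis $U_j=(u_{j1},\dots,u_{jd})$, possibly using private randomness. It may consist of the eigenvectors of $X_jX_j^T$ or of a robust scatter matrix. We assume that the sources share nothing except $V$.

**H1:** $V$ is uniformly distributed, and the sources are independent given $V$. For every orthogonal matrix $O$, the pair $(OV,OU_j)$ has the same law as $(V,U_j)$.

### 3.2 Rank Profiles

For a bin $J$, let $P_{jJ}=\sum_{i/d\in J}u_{ji}u_{ji}^T$. The matrix $V^TP_{jJ}V$ records how much of the global rules lies in these ranks.

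**H2:** For every bin $J$ of every resolution, $V^TP_{jJ}V$ converges in probability to a constant matrix $\nu_j(J)$. The profile $r_j$ defined next satisfies $\int\log\det r_j>-\infty$.

**Definition 1:** Let $r_j^B$ be the step function equal to $B\nu_j(J)$ on each of the $B$ bins. These functions form a positive semidefinite martingale with $\int r_j^B=I$. Their almost everywhere limit $r_j$ is the *rank profile* of source $j$.

By Fatou's lemma, $\nu_j(J)\succeq\int_Jr_j\succ0$. The inequality $\int r_j\preceq I$ can be strict, for example when a single local rule is correlated with $V$. The values of the profiles need not commute, so the sources need not agree on a basis or an order for the rules.

### 3.3 Motivation and Problem Definition

In high dimension a weak shared rule spreads over all the local rules. The leading ones can then be useless even though the profile is far from constant. We therefore ask what can be recovered from the whole ordered bases, and compare it with what can be recovered from the raw data.

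For an estimate $\hat V\in R^{d\times k}$ with orthonormal columns, define

$$\mathrm{Acc}(\hat V)=V^T\hat V\hat V^TV .$$

For a unit vector $x$, the number $x^T\mathrm{Acc}(\hat V)x$ is the squared cosine between the rule $Vx$ and the estimated space. The problem is to make this matrix as large as possible.

## 4 The Limit of Rule Integration

### 4.1 The Accuracy Equation

For a $k\times k$ matrix $\Gamma\succeq0$, put

$$E_j(\Gamma)=\Big(\int(r_j^{-1}+\Gamma)^{-1}\Big)^{-1}-I-\Gamma. \tag{1}$$

Lemma 1 in the appendix shows that the system

$$\Gamma_j=\sum_{l\ne j}E_l(\Gamma_l),\qquad j=1,\dots,h, \tag{2}$$

has a largest positive semidefinite solution, which can be found by iteration.

**Definition 2:** At this solution, the *contribution* of source $j$ is $E_j^*=E_j(\Gamma_j)$, and

$$Q=I-\Big(I+\sum_jE_j^*\Big)^{-1}.$$

Intuitively, $\Gamma_j$ is the precision about $V$ supplied by the other sources, and $E_j^*$ is the precision that source $j$ adds.

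### 4.2 An Upper Bound for Every Method

Let $p_j(X\mid V)$ and $p_j(X)$ be the conditional and marginal densities of $X_j$. The next hypothesis concerns one source at a time. It says that, on the exponential scale, the source's data confine $V$ no more tightly than its profile does. Section 6 verifies it for concrete models.

**H3:** For every $j$ and $\eta>0$, w.h.p.

$$\frac1d\log\frac{p_j(X_j\mid V)}{p_j(X_j)}\le-\frac12\int\log\det r_j+\eta .$$

**Theorem 1:** Suppose H1–H3 hold. Let $\hat V$ be any estimator, which may use all the raw data and the laws of all the sources. For every $\varepsilon>0$, w.h.p.

$$\mathrm{Acc}(\hat V)\preceq Q+\varepsilon I .$$

This is a matrix inequality, so it limits the accuracy of every rule simultaneously.

## 5 Multiple Source Rule Integration by Ranks

### 5.1 Matching and Weighting the Local Rules

A *weight system* $\phi=(\phi_1,\dots,\phi_h)$ consists of step functions on the $B$ bins, with positive definite $k\times k$ values and a common integral $S$. Define self-adjoint operators on $R^{d\times k}$ by

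$$\Phi_jM=\sum_JP_{jJ}M\phi_j(J),\qquad L_\phi M=\sum_j\Phi_j^{-1}M-(h-1)MS^{-1}.$$

The off-diagonal entries of the weights mix the columns of $M$. They take the place of clustering.

Not every choice of weights separates the rules from the noise. Put

$$\sigma_j(N)=\int(\phi_jS^{-1}-I)^TN(\phi_jS^{-1}-I)=S^{-1}\Big(\int\phi_jN\phi_j\Big)S^{-1}-N .$$

**Definition 3:** A weight system is *stable* if the linear equations

$$N_j=I+\sum_{l\ne j}\sigma_l(N_l) \tag{3}$$

have a positive semidefinite solution. Let $\mathcal W_B$ be the set of stable systems with $I/B\preceq\phi_j\preceq BI$ and $N_j\preceq BI$ for all $j$. This set does not depend on the data.

### 5.2 Choosing the Weights from the Reports

For a candidate $M$, define its parts

$$Y_j=MS^{-1}-\Phi_j^{-1}M,\qquad\text{so that}\qquad \sum_jY_j=MS^{-1}-L_\phi M. \tag{4}$$

When $\phi$ is stable and $L_\phi M$ is small, we will prove that $Y_j^TY_l$ is close to $(V^TY_j)^T(V^TY_l)$ for $j\ne l$. Given a tolerance $\delta$, we score the candidate by the least accuracy compatible with this fact:

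$$\mathrm{score}(\phi,M)=\min\Big\|\Big(\sum_jC_j\Big)S(M^TM)^{-1/2}\Big\|^2. \tag{5}$$

The minimum is over $C_j\in R^{k\times k}$ with $\|C_j\|\le\|Y_j\|$ and $\|C_j^TC_l-Y_j^TY_l\|\le\sqrt\delta$ for all $j\ne l$. The score is zero if there are no such matrices.

Table 2. Algorithm summary

> **Input:** the ordered bases $U_1,\dots,U_h$, and the numbers $k,B,\delta$.
>
> **For** each $\phi$ in a fixed finite $\delta^2$-net of $\mathcal W_B$:
>
> 1. Compute the span of the eigenvectors of $L_\phi$ with eigenvalues in $[-\delta,\delta]$. Skip $\phi$ if its dimension exceeds $k^2$.
> 2. Take a $\delta$-net of the ball of radius $\sqrt k$ in this span.
> 3. Score each net point $M$ with $M^TM\succeq I/B$.
>
> **Output:** the highest score $\hat q$ and the corresponding $\hat V=M(M^TM)^{-1/2}$. If there is no candidate, output $\hat q=0$ and any $\hat V$.

The number of eigen-decompositions depends on $h,k,B,\delta$, but not on $d$. For the score to be sharp we need some redundancy among the sources.

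**H4:** After any one source is removed, the others can be split into two groups, in each of which the contributions $E_j^*$ have a positive definite sum.

For example, H4 holds if three contributions are positive definite. It implies $Q\succ0$, and it allows a rule to be absent from some sources.

**Theorem 2:** Suppose H1 and H2 hold, and let $\varepsilon>0$.

(a) For every $B$ and all sufficiently small $\delta$, w.h.p. $\hat q\le\operatorname{tr}\mathrm{Acc}(\hat V)+\varepsilon$.

(b) Suppose H4 holds. For all sufficiently large $B$, and then all sufficiently small $\delta$, w.h.p. $\hat q\ge\operatorname{tr}Q-\varepsilon$.

(c) Suppose H3 and H4 hold. For $B$ and $\delta$ chosen in the same order, w.h.p.

$$\|\mathrm{Acc}(\hat V)-Q\|\le\varepsilon\qquad\text{and}\qquad|\hat q-\operatorname{tr}Q|\le\varepsilon .$$

Thus, under H1–H4, ordered eigenvectors and the number $k$ are asymptotically worth as much as the raw data together with the complete model.

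### 5.3 When the Redundancy Condition Holds

Let $\mathcal D_j$ be the linear span of the matrices $\nu_j(J)-|J|I$ over all bins $J$.

**Theorem 3:** Suppose H2 holds and three of the spaces $\mathcal D_j$ contain an invertible matrix. Then H4 is equivalent to $Q\succ0$. If moreover no nonzero proper subspace of $R^k$ is invariant under all the $\mathcal D_j$, then either H4 holds or $Q=0$.

For sources satisfying both conditions and H1–H3, the problem is therefore settled. Either no method recovers anything, or Table 2 is asymptotically optimal.

## 6 Examples

The examples are exact calculations rather than simulations.

### 6.1 Covariance Sources

Let

$$X_j=(I+V\Theta_jV^T)^{1/2}Z_j ,$$

where $V$ is uniform and the $\Theta_j\succeq0$ are arbitrary $k\times k$ matrices. The $Z_j$ are independent of each other and of $V$, and $OZ_j$ has the law of $Z_j$ for every orthogonal $O$. Items within a source may be dependent. Let $U_j$ list the eigenvectors of $A_j=X_jX_j^T$ by decreasing eigenvalue, chosen uniformly within each eigenspace.

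Assume that the spectral distribution of $Z_jZ_j^T$ converges in probability to $\mu_j=\alpha_j\delta_0+\rho_j(x)dx$, and that its nullity divided by $d$ tends to $\alpha_j<1$. Assume that $\rho_j$ vanishes outside a bounded interval, is positive and continuous in its interior, and belongs to $L^p$ for some $p>1$. Put $\psi_j(z)=\int x(z-x)^{-1}d\mu_j(x)$.

**Theorem 4:** These sources satisfy H1 and H2. If $x_u$ is the upper $u$-quantile of $\mu_j$, then almost everywhere

$$r_j(u)=\begin{cases}(I+\Theta_j)\,\big|I-\psi_j(x_u+i0)\Theta_j\big|^{-2},&u<1-\alpha_j,\\[2pt] (I+(1-\alpha_j)\Theta_j)^{-1},&u>1-\alpha_j.\end{cases}$$

They also satisfy H3 if each $Z_j$ has bounded operator norm w.h.p. and a density proportional to $\exp(-\frac d2\operatorname{tr}w_j(ZZ^T))$, with $w_j\in C^1[0,\infty)$.

### 6.2 Gaussian Sources

Let $Z_j$ have independent $N(0,1/d)$ entries and $n_j\sim a_jd$ columns. On the bulk, $\psi_j^2+(1+a_j-x)\psi_j+a_j=0$. Hence

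$$r_j^{-1}=I+a_j\Theta_j-xT_j,\qquad T_j=\Theta_j(I+\Theta_j)^{-1}.$$

Put $D=I+a_j\Theta_j+\Gamma_j$. By (1) and (2), $S=I-Q$ equals $\int(D-xT_j)^{-1}d\mu_j$. Diagonalizing $D$ and $T_j$ by one congruence, the Marchenko–Pastur equation gives $S^{-1}=D-a_jT_j(I-ST_j)^{-1}$. Therefore $Q$ solves

$$(I-Q)^{-1}=I+\sum_ja_j\,\Theta_jQ\Theta_j(I+Q\Theta_j)^{-1}.$$

For $k=1$ this is the known equation for optimally weighted pooling (Hong, Yang et al. 2023; Baharav, Nicol et al. 2025). Distinct eigenvalues of $\Theta_j$ give distinct scalar profiles. So Theorem 3 applies when three of the $\Theta_j$ are invertible and the $\Theta_j$ have no common nonzero proper invariant subspace.

### 6.3 Sources on Which Pooling Fails

Take $k=1$, $h=20$ and $\Theta_j=1$. Let $Z_j=W_j^{-1/2}Z_j'$, where $Z_j'$ is a $d\times d$ standard Gaussian matrix and $W_j$ is an independent standard Wishart matrix with $bd$ degrees of freedom, $b>1$. Each source thus has its own random background covariance.

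The density of $Z_j$ is proportional to $\det(I+ZZ^T)^{-(1+b)d/2}$. The limiting spectrum (Wachter 1980) has support $[0,4b/(b-1)^2]$ and mean $1/(b-1)$, and

$$(1+x)\psi^2+(2-(b-1)x)\psi+1=0 .$$

Theorem 4 gives H1–H3. The profile for strength $\Theta=t$ is given by

$$\frac1{r_{(t)}}=1-\frac{bt}{1+t}+\frac{\pi(t)}{1+x},\qquad\pi(t)=t+\frac{bt}{1+t}.$$

At the right edge $\psi=(b-1)/(b+1)<1$, so the proof of Theorem 4 shows that $\int r_{(t)}=1$ for $t\le1$. In particular, each local rule of fixed rank has accuracy tending to zero.

Put $s=\pi(t)/\pi(1)$. There is a constant $\Gamma$ with $1/r_{(1)}+\Gamma=1/(s\,r_{(t)})$, and (1) gives $E=\frac{bt}{s(1+t)}-\frac b2$. Equation (2) becomes $20E=1/s-1$, which holds for $t=(2+b)/(20b-2)$. Thus H4 holds and $Q\ge1-s$. For $b=1.001$ this gives $Q>0.79$.

Now let $\hat v$ be the leading eigenvector of $A=\sum_j\omega_jA_j$, for any nonnegative weights that are not all zero. Then

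$$\mathrm{Acc}(\hat v)\le\frac{V^TAV}{\lambda_{\max}(A)}\le\sum_j\frac{V^TA_jV}{\lambda_{\max}(A_j)}\le\frac{10(b-1)}b+o_P(1).$$

For $b=1.001$, every weighted pooling therefore has accuracy at most $0.01$ w.h.p.

## 7 Conclusion and Future Work

Weighting local rules by rank was introduced as a substitute for unavailable eigenvalues. Under H1–H4 it loses nothing, provided that all ranks are used and the weights are matrices learned from the reports. The optimal accuracy is the matrix $Q$.

The results are asymptotic and give no rate of convergence. They use complete eigenbases, so they do not bound communication or streaming memory, and H1 excludes outliers coordinated across sources. The search over weights is exponential in $hk^2B$. Natural next steps are a faster search and the exact accuracy when $Q\ne0$ but H4 fails.

## Appendix

Lemmas 1–5 assume H1 and H2. Let $E_j^B$ be the map (1) with $r_j^B$ in place of $r_j$. For $\tau\ge0$ consider

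$$\Gamma_j=\tau I+\sum_{l\ne j}E_l(\Gamma_l),\qquad Q_\tau=I-\Big((1+\tau)I+\sum_jE_j(\Gamma_j)\Big)^{-1}, \tag{6}$$

where $Q_\tau$ is evaluated at the largest solution. Using $E_j^B$ instead defines the *binned system* and the matrix $Q_\tau^B$.

**Lemma 1:**

(a) The maps $E_j$ and $E_j^B$ are continuous, concave and increasing. Also $0\preceq E_j^B\preceq E_j$, and $E_j(tI)=o(t)$ as $t\to\infty$.

(b) The largest solutions exist, $Q_\tau^B\preceq Q_\tau$, and $Q_\tau\to Q$ as $\tau\downarrow0$.

(c) Let $f(t)=x^TE_j(t\Gamma)x$, or the same expression with $E_j^B$. If $f(1)>0$, then $f'(1)<f(1)$ and $f(t)>tf(1)$ for $0<t<1$.

(d) Under H4, the contributions of the binned system at $\tau=0$ converge to the $E_j^*$ as $B\to\infty$.

*Proof.* (a) Minimizing a quadratic form under a linear constraint gives

$$x^TE_j(\Gamma)x=\min_{\int y=x}\Big\{\int y^Tr_j^{-1}y-\|x\|^2+\int(y-x)^T\Gamma(y-x)\Big\}.$$

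This is concave and increasing in $\Gamma$. It is nonnegative because $\int y^Tr_j^{-1}y\ge x^T(\int r_j)^{-1}x\ge\|x\|^2$. The same holds for $r_j^B$. Replacing $y$ by its bin averages and $r_j$ by $r_j^B$ does not increase either integral, by Jensen's inequality and $\nu_j(J)\succeq\int_Jr_j$. Hence $E_j^B\preceq E_j$. Dominated convergence gives continuity and $t\int(r_j^{-1}+tI)^{-1}\to I$, which proves the last claim.

(b) Call $\Gamma$ a subsolution if the first relation in (6) holds with $\preceq$. Since $E_j(tI)=o(t)$, subsolutions are bounded, and iteration from $\Gamma_j=tI$ is decreasing for large $t$. Its limit is a solution that dominates every subsolution. A binned solution is a subsolution of (6), so $Q_\tau^B\preceq Q_\tau$. As $\tau\downarrow0$, the largest solutions decrease to a solution of (2) that dominates all others.

(c) The function $f$ is concave and $f(0)\ge0$. If either inequality fails, then $f(t)=tf(1)$ on $[0,1]$. Since $f$ is analytic on $(0,\infty)$, this identity holds for all $t$, contradicting $f(t)=o(t)$.

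(d) By H4 the largest solution has all $\Gamma_j\succ0$. For $0<t<1$, part (c) gives $\sum_{l\ne j}E_l(t\Gamma_l)\succ t\Gamma_j$. Bounded convergence gives $E_l^B(t\Gamma_l)\to E_l(t\Gamma_l)$. Hence $t\Gamma$ is a binned subsolution for large $B$. The binned contributions then lie between $E_j^B(t\Gamma_j)$ and $E_j^*$. Let $B\to\infty$ and then $t\uparrow1$. □

The next lemma uses the theorem of Schultz (2005): for independent normalized GOE matrices, the operator norm of each noncommutative polynomial converges almost surely to its norm in free semicircular variables. This extends to matrix coefficients and to continuous functions of each matrix; see Section 2 of Collins and Male (2014).

**Lemma 2:** If $\phi$ is stable, there is $c>0$ such that w.h.p. $\langle M,L_\phi M\rangle\ge c\|M\|^2$ for all $M$ with $V^TM=0$. One value of $c$ serves for each $\phi\in\mathcal W_B$.

*Proof.* Take $N_j$ from (3) and put $\Delta=(1+1/h)I+\sum_l\sigma_l(N_l)$. Then

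$$N_j+\sigma_j(N_j)=\Delta-I/h,\qquad\sum_jN_j-(h-1)\Delta=I/h .$$

For small $\epsilon>0$, uniformly over $\mathcal W_B$, the function $\chi_j=(\phi_j^{-1}-\epsilon N_j)^{-1}$ is positive definite and

$$\Big(\int\chi_j\Big)^{-1}=S^{-1}-\epsilon\big(N_j+\sigma_j(N_j)\big)+O(\epsilon^2)\succ\Lambda:=S^{-1}-\epsilon\Delta\succ0 .$$

Let $\Psi_j$ be the operator built from $\chi_j$ in the same way as $\Phi_j$ from $\phi_j$. With $k\times k$ matrices acting on the right,

$$L_\phi=\sum_j\Psi_j^{-1}-(h-1)\Lambda+\epsilon/h .$$

It suffices to show that $\sum_j\Psi_j^{-1}\succeq(h-1)\Lambda-o_P(1)$ after compression to $V^\perp\otimes R^k$.

Choose $m$ with $\chi_j\preceq mI$. Choose continuous functions $\hat\chi_j\succeq\chi_j$ that equal $mI$ near every bin endpoint and still satisfy $(\int\hat\chi_j)^{-1}\succeq\Lambda$.

Form an orthonormal basis of $V^\perp$ from bases of the spaces $\operatorname{range}(P_{jJ})\cap V^\perp$, taken in order and preceded by the $O(1)$ remaining vectors. The compression of $\Psi_j^{-1}$ acts as $\chi_j(J)^{-1}$ on these spaces, and is at least $1/m$ on the remainder.

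By H1 we may rotate the sources independently and uniformly in $V^\perp$. These bases can therefore be taken to be the ordered eigenbases of independent GOE matrices $\Xi_j$. Let $F$ be the semicircle distribution function. The eigenvalues of $F(\Xi_j)$ are uniformly close to their normalized ranks. Hence w.h.p. the compression dominates $\hat\chi_j(F(\Xi_j))^{-1}$.

By strong convergence it remains to bound $\sum_ja_j^{-1}$, where $a_j=\hat\chi_j(F(s_j))$ and the $s_j$ are free semicircular variables. In the free product Hilbert space, let $\mathcal P_j$ project onto the reduced words that begin with a centered function of $s_j$. These projections are mutually orthogonal. The compression of $a_j$ to the range of $1-\mathcal P_j$ is $\int\hat\chi_j$. The inverse of a positive operator dominates the inverse of any compression, extended by zero. Thus $a_j^{-1}\succeq(1-\mathcal P_j)\otimes\Lambda$, and summing gives $\sum_ja_j^{-1}\succeq(h-1)\Lambda$. □

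**Lemma 3:** Let $\phi$ be stable with $B$ bins. For $C\in R^{k\times k}$, let $K_j$ solve $\int r_j^BK_j\phi_j=C$. Define

$$G_j^0=S^{-1}\Big(\int\phi_jK_j^Tr_j^BK_j\phi_j-C^TC\Big)S^{-1},\qquad G_j^{t+1}=\sigma_j\Big(\sum_{l\ne j}G_l^t\Big),\qquad G_j=\sum_{t\ge0}G_j^t .$$

There is a random matrix $M=M(C)$, linear in $C$, such that uniformly for bounded $C$,

$$V^TM\approx C,\qquad M^TM\approx C^TC+S\Big(\sum_jG_j\Big)S,\qquad L_\phi M\approx V\Big(\sum_jK_j-(h-1)CS^{-1}\Big).$$

Its parts (4) satisfy $V^TY_j\approx CS^{-1}-K_j$, and $Y_j^T\Pi Y_l\approx0$ for $j\ne l$.

*Proof.* The map $K\mapsto\int r_j^BK\phi_j$ is positive definite, so $K_j$ exists and is unique.

*Step 1: an asymptotically orthonormal family.* Let $1,f_1,\dots,f_{B-1}$ be an orthonormal basis of the scalar step functions, and put $F_{j\beta}=\sum_Jf_\beta(J)P_{jJ}$. Consider the part of the column span of the matrices $P_{jJ}V$ that is orthogonal to $V$. Choose an orthonormal basis of it uniformly, and call its vectors *words of type $j$ and length zero*. If $e$ is a word of type other than $j$, call each $F_{j\beta}e$ a word of type $j$ and length one greater.

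We claim that the words of bounded length and the columns of $V$ are asymptotically orthonormal. By H1, the words of length zero form independent uniform frames in $V^\perp$, so the claim holds for them.

Generate the other words in order of length, and suppose $e$ is about to be multiplied by the $F_{j\beta}$. So far the $P_{jJ}$ have been revealed only on an invariant subspace $\mathcal K$. It is spanned by $V$, the existing words of type $j$, and the words already multiplied by source $j$. By induction, the projection $e'$ of $e$ onto $\mathcal K^\perp$ satisfies $e'\approx e$.

Given the past, the $P_{jJ}$ split $\mathcal K^\perp$ uniformly at random into spaces of dimension $d/B+O(1)$. Hence $\|P_{jJ}e'\|^2\approx1/B$, so $e'$ and the $F_{j\beta}e'$ are asymptotically orthonormal. Their law is invariant under rotations of $\mathcal K^\perp$ that fix $e'$. The new words are therefore also asymptotically orthogonal to the boundedly many old ones. This proves the claim.

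*Step 2: the construction.* Put

$$O_j^0=\Pi\,\Phi_j(VK_j)S^{-1},\qquad O_j^{t+1}=\Phi_j\Big(\sum_{l\ne j}O_l^t\Big)S^{-1}-\sum_{l\ne j}O_l^t .$$

Expanding $\phi_j-S$ in the $f_\beta$ shows that the columns of $O_j^t$ are combinations of words of type $j$ and length $t$. By H2 and Step 1, $(O_j^t)^TO_j^t\approx G_j^t$, and all cross products tend to zero.

By (3), the positive map $(N_j)\mapsto(\sum_{l\ne j}\sigma_l(N_l))$ strictly decreases a positive definite tuple. Its iterates, and hence the $G_j^t$, decay geometrically.

Let $O_j=\sum_{t\le m}O_j^t$ and $M=VC+\sum_jO_jS$. Since $V^T\Phi_j(VK_j)\approx C$, telescoping gives

$$\Phi_j\Big(VK_j+\sum_{l\ne j}O_l\Big)\approx M+O_j^{m+1}S .$$

Let $m\to\infty$ sufficiently slowly with $d$. Then $Y_j\approx V(CS^{-1}-K_j)+O_j$. All the assertions follow from this relation, the orthogonality above, and (4). □

Write $L$ for the operator $L_\phi$ with $\phi_j=r_j^B$. This weight system need not be stable.

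**Lemma 4:** Let $\Gamma$ be the largest solution of the binned system, and write $E_j=E_j^B(\Gamma_j)$. Suppose all $\Gamma_j\succ0$, which is automatic if $\tau>0$. Then

$$\phi_j=\big((r_j^B)^{-1}+\Gamma_j\big)^{-1}$$

is a stable weight system with $S=I-Q_\tau^B$ and $L_\phi=L+\tau$. The matrix $M_\tau=M(Q_\tau^B)$ satisfies

$$(L+\tau)M_\tau\approx\tau V,\qquad V^TY_j\approx E_j,\qquad M_\tau^TM_\tau\preceq Q_\tau^B+o_P(1).$$

For $\tau=0$ we have $M_0^TM_0\approx Q_0^B$.

*Proof.* By (1) and (6),

$$\Big(\int\phi_j\Big)^{-1}=I+\Gamma_j+E_j=(1+\tau)I+\sum_lE_l$$

for every $j$. This identifies $S$. It also gives $\sum_j\Gamma_j-(h-1)(S^{-1}-I)=\tau I$, so $L_\phi=L+\tau$.

The derivative of $E_j^B$ at $\Gamma_j$ is $\sigma_j$. Concavity and Lemma 1(c) give $\sum_{l\ne j}\sigma_l(\Gamma_l)\prec\Gamma_j$. Hence the Neumann series for (3) converges, and $\phi$ is stable.

Put $C=I-S$. Since $r_j^B\Gamma_j\phi_j=r_j^B-\phi_j$, we have $K_j=\Gamma_j$ in Lemma 3. This gives the first two relations. Next, $\phi_j(\Gamma_jr_j^B+I)=r_j^B$, so

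$$G_j^0+\sigma_j(\Gamma_j)=S^{-1}(C-C^2)S^{-1}-\Gamma_j=E_j .$$

Since $\Gamma_j\succeq\sum_{l\ne j}E_l$, iteration gives $G_j\preceq E_j$, with equality when $\tau=0$. Finally, $C^2+S(\sum_jE_j)S=C-\tau S^2$. □

The last lemma says that $LV$ cannot be predicted from the data.

**Lemma 5:** Suppose H3 holds, and let $\kappa\ge1$ and $0<\epsilon<1$. For all sufficiently large $B$, every function $D\in R^{d\times k}$ of the data with $\|D\|\le\kappa$ and $\|LD\|\le\kappa$ satisfies $|\langle LD,V\rangle|\le2\epsilon$ w.h.p.

*Proof.* Multiply $V$ on the right by the square root of an independent normalized Wishart matrix. This gives a matrix $W\approx V$ with independent $N(0,1/d)$ entries. Let $\gamma$ be its density. Let $\gamma_j(\cdot\mid U_j)$ be the centered Gaussian density with covariance operator $M\mapsto d^{-1}\sum_JP_{jJ}Mr_j^B(J)$. By H2,

$$\frac1d\log\frac{\gamma_j(W\mid U_j)}{\gamma(W)}\approx-\frac12\int\log\det r_j^B .$$

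The positive parts of $\log\det r_j^B$ are bounded in $L^2$. Fatou's lemma for the negative parts therefore gives $\limsup_B\int\log\det r_j^B\le\int\log\det r_j$.

Define a measure $\mathfrak m$ with density $\prod_j\big(\gamma_j(W\mid U_j)/\gamma(W)\big)$ relative to the product of $\gamma$ and the marginal laws of the sources. Given $\eta>0$, H3 shows that for large $B$ and every event $\mathcal A$,

$$P(\mathcal A)\le o(1)+e^{\eta d}\,\mathfrak m(\mathcal A). \tag{7}$$

For fixed data, the Lebesgue density of $\mathfrak m$ in $W$ is proportional to $\exp(-\frac d2\langle W,LW\rangle)$.

We next show that for $s\le1/2$,

$$\mathfrak m\big(\|W^TW-I\|\le s\big)\le\exp\big(hs^2d/2+o(d)\big). \tag{8}$$

By H1 each $U_j$ is marginally Haar. So the average $\ell_j$ of $\gamma_j/\gamma$ over $U_j$ depends only on $\Omega=W^TW$. It has mean one under $\gamma$, and $\log\ell_j$ is $O(d)$-Lipschitz on $\|\Omega-I\|\le2/3$.

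Change the law of the rows of $W$ to $N(0,\Omega/d)$. This shows that the $d^{-1/3}$-neighborhood of $\Omega$ has $\gamma$-probability at least

$$\exp\Big(-\frac d2(\operatorname{tr}\Omega-k-\log\det\Omega)-o(d)\Big)\ge\exp\Big(-\frac d2\|\Omega-I\|^2-o(d)\Big),$$

uniformly for $\|\Omega-I\|\le1/2$. Hence $\ell_j(\Omega)\le\exp(\frac d2\|\Omega-I\|^2+o(d))$. Multiplying over $j$ proves (8).

Put $t=\epsilon/(26h\kappa^2)$, and let $\mathcal A$ be the event that $\langle LD,W\rangle\ge\epsilon$ and $\|W^TW-I\|\le t$. For fixed data, translate $W$ to $W-tD$. On $\mathcal A$ this multiplies the density by at least $\exp(d(t\epsilon-t^2\kappa^2/2))$. The image lies in the set $\|W^TW-I\|\le5t\kappa$. By (8),

$$\mathfrak m(\mathcal A)\le\exp\big(-d(t\epsilon-13ht^2\kappa^2)+o(d)\big)=\exp\big(-dt\epsilon/2+o(d)\big).$$

This rate does not depend on $B$. Taking $\eta<t\epsilon/2$ in (7) gives $P(\mathcal A)\to0$. Apply the same argument to $-D$, and use $W\approx V$. □

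**Proof of Theorem 1:** Fix small $\tau_0,\epsilon>0$. Choose $B$ by Lemma 5 with $\kappa=\max(1/\tau_0,\,2k^2+3)$. By Lemmas 2 and 4, w.h.p. $L+\tau_0$ is positive on a subspace of codimension $k^2$. So $L$ has at most $k^2$ eigenvalues below $-\tau_0$.

Consequently, for at least one of the values $\tau=2i\tau_0$ with $1\le i\le k^2+1$, the inverse of $L+\tau$ has operator norm at most $1/\tau_0$. Choose the first such $\tau$. It is a function of the data.

Let $F=\hat Ve_ae_b^T$, where $e_a,e_b$ are coordinate vectors of $R^k$. Put $D=(L+\tau)^{-1}F$, with $D=0$ if no such $\tau$ exists. Then $\|D\|\le\kappa$ and $\|LD\|\le\kappa$. Lemma 4, applied to each of the finitely many values of $\tau$, gives

$$\langle F,V\rangle\approx\langle LD,V\rangle+\langle D,\tau V\rangle\approx\langle LD,V\rangle+\langle F,M_\tau\rangle .$$

Apply Lemma 5 for all $a,b$. We obtain $\|\hat V^TV-\hat V^TM_\tau\|\le3k\epsilon$ w.h.p. Moreover,

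$$M_\tau^T\hat V\hat V^TM_\tau\preceq M_\tau^TM_\tau\preceq Q_\tau+o_P(1).$$

Taking $\tau_0$ and $\epsilon$ small and using Lemma 1(b) finishes the proof. □

**Proof of Theorem 2:** Constants in $O(\cdot)$ may depend on $B$ but not on $\delta$. All estimates hold w.h.p. The net of weights is finite, so Lemmas 2 and 3 apply to all its members at once. For $\delta<c$, Lemma 2 shows that no weight system is skipped.

(a) Let $M$ be a candidate and put $C=V^TM$. We have $\|L_\phi M\|\le\delta\sqrt k$. By Lemma 3,

$$V^T(M-M(C))\approx0,\qquad\Pi L_\phi(M-M(C))=O(\delta).$$

Lemma 2 gives $M-M(C)=O(\delta)$. Thus the parts of $M$ satisfy $Y_j^T\Pi Y_l=O(\delta)$ for $j\ne l$.

For small $\delta$, the choice $C_j=V^TY_j$ is therefore feasible in (5). By (4) its value is $\|V^TM(M^TM)^{-1/2}\|^2+O(\delta)$. This proves (a).

(b) By Lemma 1(d), choose $B_0$ such that the binned contributions $E_j$ satisfy H4 and $Q'=Q_0^{B_0}$ has $\operatorname{tr}Q'\ge\operatorname{tr}Q-\varepsilon/2$. Let $\phi^*$ and $M_0$ be given by Lemma 4 with $\tau=0$. For all large $B$ we have $\phi^*\in\mathcal W_B$ and $Q'\succ I/B$.

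A net point $\phi$ within $\delta^2$ of $\phi^*$ has $L_\phi M_0=O(\delta^2)$. Hence $M_0$ is within $O(\delta)$ of the eigenspace computed in Table 2. Since $\operatorname{tr}Q'<k$, there is a candidate $M=M_0+O(\delta)$. It satisfies

$$M^TM=Q'+O(\delta),\qquad Y_j^TY_l=E_jE_l+O(\delta)\quad(j\ne l).$$

Its feasible set in (5) is nonempty by the proof of (a). Let $(C_j)$ be any feasible choice. Fix $j$, and let $C'$ and $C''$ be the sums of the $C_l$ over the two groups in H4. Let $E'$ and $E''$ be the corresponding sums of the $E_l$.

The matrix $C'^TC''=E'E''+O(\sqrt\delta)$ is invertible for small $\delta$. So both $C'$ and $C''$ are invertible, and

$$C_j^TC_j=(C_j^TC'')(C'^TC'')^{-1}(C'^TC_j)=E_j^2+O(\sqrt\delta).$$

It follows that $(\sum_jC_j)^T(\sum_jC_j)=(\sum_jE_j)^2+O(\sqrt\delta)$. Also $S=I-Q'+O(\delta^2)$ and $(\sum_jE_j)(I-Q')=Q'$. The score is therefore $\operatorname{tr}Q'+O(\sqrt\delta)$, which proves (b).

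(c) Apply (a), (b) and Theorem 1 with $\varepsilon'$ in place of $\varepsilon$. The matrix $Q+\varepsilon'I-\mathrm{Acc}(\hat V)$ is positive semidefinite and has trace at most $(k+2)\varepsilon'$. Taking $\varepsilon'$ small gives both assertions. □

**Proof of Theorem 3:** Let $x\in\ker E_j^*$. By Lemma 1(a), $x^TE_j^B(t\Gamma_j)x=0$ for $0\le t\le1$. Differentiating at $t=0$ gives

$$\int x^T(r_j^B-I)\Gamma_j(r_j^B-I)x=0 .$$

This holds for every $B$, so

$$\mathcal D_j\ker E_j^*\subseteq\ker\Gamma_j=\bigcap_{l\ne j}\ker E_l^*. \tag{9}$$

Number the three given sources $1,2,3$. For each of them, (9) yields $\dim\ker E_j^*\le\dim\ker\Gamma_j$. Hence their three kernels have equal dimension, and $\ker\Gamma_j$ equals the kernel of each of the other two contributions. The three kernels are thus one subspace, contained in every $\ker E_l^*$. This subspace is $\ker Q$.

If $Q\succ0$, three contributions are positive definite, so H4 holds. The converse is immediate. Finally, (9) shows that $\ker Q$ is invariant under every $\mathcal D_j$, which gives the second assertion. □

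**Proof of Theorem 4:** H1 is immediate. We drop the index $j$ and put $T=\Theta(I+\Theta)^{-1}$.

*Verification of H2.* We use the resolvent calculation of Benaych-Georges and Nadakuditi (2011). Put $R(z)=V^T(z-ZZ^T)^{-1}V$. The Woodbury identity gives

$$V^T(z-A)^{-1}V=(I+\Theta)^{-1/2}\,(I-zR(z)T)^{-1}R(z)\,(I+\Theta)^{-1/2}. \tag{10}$$

For nonreal $z$, invariance gives $R(z)\approx g(z)I$, where $g=(1+\psi)/z$ is the Cauchy transform of $\mu$. So (10) converges to $g(I-\psi\Theta)^{-1}$. For each eigenvalue $\theta$ of $\Theta$ we examine the probability measure with transform $g/(1-\theta\psi)$. The case $\theta=0$ is trivial. Let $[x_-,x_+]$ be the support of $\rho$.

- Near an interior point, $\operatorname{Im}\psi$ stays away from zero, so the transform is bounded. The measure there has density $(1+\theta)|1-\theta\psi|^{-2}\rho$.
- For $\operatorname{Re}z\le x_-$ we have $\operatorname{Re}\psi\le0$. Hence the only mass in $(-\infty,x_-]$ is an atom $\alpha/(1+\theta(1-\alpha))$ at zero. The residue of (10) at zero has the same limit. This mass therefore lies in the null space, whose uniform basis spreads it evenly over the last ranks.
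- The remaining mass lies in $[x_+,\infty)$ and belongs to the first bin at every resolution. It vanishes if $\theta\psi(x_+)<1$, because $|\psi(z)|\le\psi(x_+)$ for $\operatorname{Re}z\ge x_+$.

For $0<u<1-\alpha$, the eigenvalue of rank $\lceil ud\rceil$ converges to $x_u$. This proves convergence on every bin and the formula for $r$. By the theorem of M. Riesz, $\psi(\cdot+i0)\in L^p$. Hölder's inequality then gives $\int\log\det r>-\infty$.

*Verification of H3.* Work on the event that $A$ has bounded operator norm. For any frame $V'$,

$$\log p(X\mid V')=\text{const}-\frac d2\operatorname{tr}w\big(A-A^{1/2}V'TV'^TA^{1/2}\big).$$

If $w$ is a polynomial, this trace minus $\operatorname{tr}w(A)$ is a fixed polynomial in the entries of the matrices $V'^TA^lV'$. For general $w$, approximate $w'$ uniformly by a polynomial. The resulting error is uniformly small, because the eigenvalues move by at most $k\lambda_{\max}(A)$ in total.

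Given $\eta>0$, there is therefore $\zeta>0$ with the following property. Cut the spectrum into boundedly many intervals of length $\zeta$, with spectral projections $P_1,\dots,P_m$ of ranks $d_1,\dots,d_m$. Then $p(X\mid V')\ge e^{-\eta d}p(X\mid V)$ for every frame in

$$\mathcal N=\Big\{V':\sum_i\|V'^TP_iV'-V^TP_iV\|\le\zeta\Big\}.$$

Writing $\operatorname{vol}$ for the uniform probability on frames, we get $p(X)\ge e^{-\eta d}p(X\mid V)\operatorname{vol}(\mathcal N)$.

Call $i$ large if $d_i>\zeta'd$ and small otherwise, where $\zeta'$ is much smaller than $\zeta/m$. For large $i$ put $\bar r_i=(d/d_i)V^TP_iV$. With an independent matrix $W$ of density $\gamma$, set

$$W'=\sum_{i\text{ small}}P_i(V+W)+\sum_{i\text{ large}}P_iW\bar r_i^{1/2}.$$

The orthonormal polar factor of $W'$ lies in $\mathcal N$ w.h.p., while that of $W$ is uniform. Since $\sum_i\operatorname{tr}V^TP_iV=k$, the relative entropy of $W'$ with respect to $W$, given $X$ and $V$, is at most

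$$H=\frac d2\Big(km\zeta'-\sum_{i\text{ large}}\frac{d_i}d\log\det\bar r_i\Big).$$

The entropy inequality gives $\log\operatorname{vol}(\mathcal N)\ge-(1+o(1))(H+\log2)$.

Let $J_i$ be the interval of normalized ranks belonging to $P_i$. Approximating it from inside by bins gives $V^TP_iV\succeq\int_{J_i}r-o_P(1)$, uniformly over intervals. By Jensen's inequality, the sum in $H$ is at least the integral of $\log\det r$ over the large intervals, minus $o_P(1)$. The small intervals have total length at most $m\zeta'$, and $\log\det r$ is integrable. For small enough $\zeta'$ we conclude that w.h.p.

$$\frac1d\log\frac{p(X\mid V)}{p(X)}\le-\frac12\int\log\det r+2\eta .$$

Since $\eta$ is arbitrary, H3 holds. □
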